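# Mode locking and the speed of consensus for the Hegselmann–Krause model with periodic time delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the opinions in the delayed Hegselmann–Krause model converge to their common limit when the coupling strength $k$ is large. The influence function is positive, and the delay $\tau$ is smooth, positive and periodic, with $\tau'<1$. The answer is dictated by the circle map $t\mapsto t-\tau(t)$. For every such delay we compute the exponential order in $k$ of the optimal asymptotic rate. With at least three agents, the rate is exponentially small exactly when the map is mode-locked with at least two inequivalent barriers, and the exponent is the second largest barrier height. If the rotation number is Diophantine, the rate is asymptotic to an explicit multiple of $k^{-2}$. We also characterize the delays for which the nonlinear system has consensus time of order $\log k$. These three regimes cover almost every additive shift of a given delay.

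## 1. Introduction

The Hegselmann–Krause (HK) model [HK] describes agents who revise their opinions by averaging those of others. When opinions take time to travel, each agent averages outdated information. One then asks whether the group still reaches consensus, and how fast.

For positive influence functions and bounded delays, the first question is settled. Consensus was proved for small variable delays in [CPP] and for arbitrary constant delays in [H]. Continelli and Pignotti [CP], adapting an argument from [RC], proved it for all bounded continuous delays. Reaction delays and weaker connectivity are treated in [CHP, CCP], and linear networks in [PC].

The rate obtained in [CP] depends on the delay only through its upper bound, and is exponentially small in the product of this bound and the coupling strength. For a constant delay, however, the characteristic equation gives an asymptotic rate that is only polynomially small. This leaves open what the time variation of a given delay really does. In this paper we study this question for periodic delays.

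Consider $N\ge2$ agents with opinions $x_i(t)\in\mathbb R^d$, governed for $t>0$ by
$$\frac{d}{dt}x_i(t)=\sum_{j:j\ne i}a_{ij}(t)\big(x_j(t-\tau(t))-x_i(t)\big),\qquad a_{ij}(t)=\frac{k}{N-1}\,\psi\big(x_i(t),x_j(t-\tau(t))\big).\tag{1.1}$$
Throughout, $\psi$ is positive, bounded and continuous, and
$$\tau\in C^\infty(\mathbb R),\qquad \tau(t+1)=\tau(t),\qquad \tau>0,\qquad \tau'<1.\tag{1.2}$$
The last condition makes messages arrive in the order in which they were sent. We let $k\to\infty$. After rescaling time, this amounts to a fixed coupling and the long delay $k\tau(t/k)$.

Set $R(t)=t-\tau(t)$ and $I_t=[R(t),t]$. Initial data are continuous functions on $I_0$. As in the proof in [CP], convergence is measured by the diameter over a delay window,
$$D(t):=\max_{i,j}\ \max_{r,s\in I_t}|x_i(r)-x_j(s)|.$$
All opinions tend to one limit $x_\infty$, and $D(t)$ is comparable to $\max_i\max_{I_t}|x_i-x_\infty|$.

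**Definition 1.1.** Fix a closed ball $B\subset\mathbb R^d$ of positive radius. Let $\psi_0$ and $K$ be the minimum and maximum of $\psi$ on $B\times B$. The *consensus time* $T(k)$ is the least $t$ such that $D(t)\le D(0)/2$ for all solutions with initial data in $B$. The *rate* of a solution is $\liminf_{t\to\infty}-t^{-1}\log D(t)$. We denote by $\Gamma(k)$ the infimum of the rates when $\psi\equiv1$.

The function $\Gamma$ also governs the nonlinear model. Every solution has rate at least $\Gamma(k\psi(x_\infty,x_\infty))$, and for locally Lipschitz $\psi$ this is attained at every $x_\infty$ (Proposition 2.3).

The map $R$ is the lift of a circle diffeomorphism. Its rotation number $\rho:=\lim_n (t-R^n(t))/n>0$ is the mean delay. If $\rho=p/q$ in lowest terms, then
$$F:=R^q+p$$
has fixed points, and it commutes with $R$ and with integer translations.

**Definition 1.2.** Let $\rho=p/q$. A *barrier* is a connected component $J=(\alpha,\omega)$ of $\{t:F(t)>t\}$. Its *height* is
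$$V(J):=\inf\Big\{\sum_{j<n}u_j:\ n\ge1,\ u_j\ge0,\ t_0=\omega,\ t_{j+1}=R(t_j-u_j),\ t_n\le R^n(\alpha)\Big\}.$$
The barriers $R^n(J)$, $n\in\mathbb Z$, are called *equivalent*, and they have the same height (Lemma 2.5). Let $V_1\ge V_2\ge\dots$ be the heights of the equivalence classes, completed by zeros. For irrational $\rho$ put $V_1=V_2=0$. Finally,
$$V:=V_1\ \text{ if }N=2,\qquad V:=V_2\ \text{ if }N\ge3.$$

When $\rho$ is an integer, the barriers are the maximal intervals on which $\tau<\rho$, and their heights are their lengths.

Our main result holds for every delay satisfying (1.2), with no genericity assumption.

**Theorem 1.1.** *Assume (1.2) and fix $N\ge2$.*

*(i) We have*
$$\lim_{k\to\infty}\frac1k\log\Big(1+\frac1{\Gamma(k)}\Big)=V .$$
*If $\psi\equiv1$, then also $k^{-1}\log T(k)\to V$.*

*(ii) Let $V>0$ and $0<\eta<\psi_0V$. There is an initial datum in $B$, independent of $k$ and with $D(0)>0$, whose solutions to (1.1) satisfy $D\big(e^{(\psi_0V-\eta)k}\big)\to D(0)$ as $k\to\infty$.*

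Recall that $\rho$ is Diophantine if $|\rho-p/q|\ge cq^{-C}$ for some $c,C>0$ and all rationals $p/q$. In this case the Herman–Yoccoz theorem [He2, Y] gives a smooth increasing diffeomorphism $h$ with
$$h(0)=0,\qquad h(t+1)=h(t)+1,\qquad h\circ R=h-\rho.\tag{1.3}$$
For a constant delay we take $h(t)=t$.

**Theorem 1.2.** *Assume (1.2), and let $\rho$ be Diophantine or $\tau$ be constant. For $N\ge3$,*
$$\lim_{k\to\infty}k^2\,\Gamma(k)=\frac{2\pi^2}{\rho^3}\int_0^1h'(t)^3\,dt .$$
*For $N=2$ the limit is one quarter of this value.*

We call $\tau$ *simply locked* if $\rho=1/q$ for an integer $q$ and the fixed points of $F$ form exactly two $R$-orbits, on both of which $F'\neq1$.

**Theorem 1.3.** *Assume (1.2).*

*(i) Let $N\ge3$ and let $\tau$ be simply locked. There are $C,c,k_0>0$, depending only on $\tau,\psi_0,K$, such that all solutions with data in $B$ satisfy*
$$D(t)\le Ck^2e^{-ct}D(0),\qquad t\ge0,\ k\ge k_0.\tag{1.4}$$
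*Moreover, $\liminf_{k\to\infty}\Gamma(k)>0$ and $T(k)\asymp\log k$.*

*(ii) In all other cases $T(k)/\log k\to\infty$.*

For almost every constant added to $\tau$, one of the three regimes occurs (Corollary 7.1). An arbitrarily small modulation can change the regime. For $N\ge3$ and any $0<b<1/(2\pi)$ we obtain:

| $\tau(t)$ | $\Gamma(k)$ |
|---|---|
| constant $a$ | $\sim 2\pi^2a^{-3}k^{-2}$ |
| $1+b\sin2\pi t$ | bounded away from $0$ |
| $2+b\sin2\pi t$ | $e^{-k/2+o(k)}$ |

Two limits of scope should be noted. For nonconstant $\psi$, we prove an upper bound on $T(k)$ only in the simply locked case. Also, the results concern $D(t)$, which detects oscillations of the common opinion as well as disagreement. The equal-time diameter is discussed in Remark 4.2.

Otto, Müller and Radons [OMR, MOR1, MOR2] related variable delays to circle maps. By heuristic and numerical arguments, they found that mode locking changes the Lyapunov spectrum and produces solutions with long plateaus. The dynamics of $R$ also appears in the study of analyticity in [MN]. We have not found the asymptotics of Theorems 1.1 and 1.2 in the literature, apart from the classical constant delay case. Among our tools, the heights are quasi-potentials in the sense of [FW], the energy in Section 3 is a relative entropy in the sense of [MMP], and the weighted seminorm in Section 5 comes from [HM].

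Section 2 collects preliminary results, and Sections 3–5 prove the three theorems. Section 6 treats the continuum model, and Section 7 treats families of delays.

## 2. Preliminaries

We write $S=R^{-1}$, $\tau_-=\min\tau$ and $\bar\tau=\max\tau$, and we assume $k\ge1$. Constants $C,c>0$ do not depend on $k$. By [CP], solutions with data in $B$ stay in $B$, and $D(t)\to0$ exponentially. In particular, $\Gamma(k)>0$.

Given a solution, put $a_{ij}(t)=k\psi_0/(N-1)$ for $t\le0$. The *backward walk* has a label and a position. At label $i$ and position $s$, it slides to the left with unit speed, and it jumps with rate $a_{ij}(s)$ to label $j\neq i$ and position $R(s)$. Let $X_n$ be the position after $n$ jumps and $u_n$ the length of the following slide. Then
$$X_{n+1}=R(X_n-u_n),\qquad e^{-kKu}\le\mathbb P(u_n>u\mid\text{past})\le e^{-k\psi_0u}.\tag{2.1}$$
Thus the slides are dominated by independent exponential variables of parameter $k\psi_0$. If $\psi\equiv1$, they are independent exponentials of parameter $k$.

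The *exit at level $t$* is the first state $(i_*,X_*)$ with position at most $t$. We denote by $\nu$ the number of jumps made up to the exit.

**Lemma 2.1.** *Let $t\ge0$ and $s\ge R(t)$. For the walk started at $(i,s)$, the exit at level $t$ satisfies $X_*\in I_t$ and $x_i(s)=\mathbb E\,x_{i_*}(X_*)$. In particular, $D$ is nonincreasing.*

*Proof.* Let $s>t$ and $a_i=\sum_{j\ne i}a_{ij}$. Variation of constants gives
$$x_i(s)=e^{-\int_t^sa_i}x_i(t)+\sum_{j\ne i}\int_t^se^{-\int_r^sa_i}a_{ij}(r)\,x_j(R(r))\,dr .$$
This is the claim for the walk stopped at its first jump or at $t$. Each jump has length at least $\tau_-$, so finitely many iterations conclude the proof. ∎

**Lemma 2.2.** *Let $A,A'$ be disjoint closed subsets of $\{1,\dots,N\}\times\mathbb R$. There is an initial datum in $B$ with the following property. Suppose that two walks, started at positions at least $R(t)$, exit at level $0$ in $A$ and in $A'$ respectively, each with probability at least $1-\epsilon>1/2$. Then $D(t)\ge(1-2\epsilon)D(0)>0$.*

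*Proof.* Take $y\ne y'$ in $B$. Choose a continuous datum with values in the segment $[y,y']$, equal to $y$ on $A$ and to $y'$ on $A'$. By Lemma 2.1, the opinions at the two starting states are within $\epsilon|y-y'|$ of $y$ and $y'$, and their distance is at most $D(t)$. ∎

When $\psi\equiv1$, the mean opinion solves
$$\dot m(t)=k\big(\beta\, m(R(t))-m(t)\big)\tag{2.2}$$
with $\beta=1$. The deviations from the mean solve (2.2) with $\beta=-1/(N-1)$. As in Lemma 2.1, $m(s)=\mathbb E[\beta^\nu m(X_*)]$.

Let $U_\beta$ be the time-one map of (2.2) on $C(I_0;\mathbb C)$, taken modulo constants if $\beta=1$. It is a contraction with a compact power. Write its spectral radius as $e^{-\gamma_\beta}$. For $|\beta|\le1/2$, comparison with $e^{-ct}$, where $c+\frac12e^{c\bar\tau}\le1$, gives $\gamma_\beta\ge c$. The next proof shows in particular that
$$\Gamma=\min\{\gamma_1,\gamma_{-1/(N-1)}\},\qquad\text{where }\gamma_{-1/(N-1)}\ge c\ \text{ if }N\ge3.\tag{2.3}$$

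**Proposition 2.3.** *Every solution of (1.1) has rate at least $\Gamma(k\psi(x_\infty,x_\infty))$. If $\psi$ is locally Lipschitz, then for every prescribed $x_\infty$ some solution has exactly this rate.*

*Proof.* Let $\mathcal X$ be the space of initial data modulo constant consensus states, normed by the diameter. The class $y_n$ of $x(n+\cdot)$ has norm $D(n)$. Let $U$ be the time-one map on $\mathcal X$ of the linear system with coupling $\kappa=k\psi(x_\infty,x_\infty)$, and let $r$ be its spectral radius. Variation of constants gives
$$\|y_{n+1}-Uy_n\|\le 2\delta_n\|y_n\|,\qquad\delta_n:=\sup_{t> n}\max_{i\ne j}|(N-1)a_{ij}(t)-\kappa|\to0 .$$
For each $\eta>0$ there is an equivalent norm with $\|U\|\le r+\eta$. Hence the rate is at least $-\log r$.

For the converse we may assume $r>0$. Split $\mathcal X=E\oplus E'$ into invariant subspaces, where $E$ is finite dimensional and carries the eigenvalues of modulus $r$. In adapted norms, the cone $\{\|y^{E'}\|\le\|y^E\|,\ y\neq0\}$ is preserved if $\sup_n\delta_n$ is small. In this cone $\|y^E_{n+1}-Uy^E_n\|=o(\|y_n^E\|)$, so $\|y_n\|^{1/n}\to r$.

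Take a small datum $f$ whose class lies in $E\setminus\{0\}$, and consider the data $b+f$ with $|b-x_\infty|\le\|f\|_\infty$. By Lemma 2.1, their limits $l(b)$ satisfy $|l(b)-b|\le\|f\|_\infty$ and $|l(b)-x_1(t)|\le D(t)$. The second bound and continuous dependence on finite intervals show that $l$ is continuous. Brouwer's theorem, applied to $b\mapsto x_\infty+b-l(b)$, gives $b$ with $l(b)=x_\infty$. This solution has rate $-\log r$. The case $\psi\equiv1$ identifies $-\log r$ with $\Gamma(\kappa)$. ∎

The maps $U_\beta$ are not normal, so long transients do not by themselves imply a small rate. The next lemma shows that they do, up to a polynomial factor.

**Lemma 2.4.** *We have $\|U_\beta^n\|\le1/6$ for $n\ge Ck^4(1+1/\gamma_\beta)$. Hence, if $\psi\equiv1$, then $T(k)\le Ck^4(1+1/\Gamma(k))$.*

*Proof.* Let $A=U_\beta^{n_0}$ with $n_0=\lceil2\bar\tau+2/\gamma_\beta\rceil$. By (2.2), $\|Af\|_{C^2}\le Ck^2\|f\|_\infty$. The embedding $H^2(I_0)\subset H^1(I_0)$ is Hilbert–Schmidt. So $A$ is Hilbert–Schmidt on $H^1(I_0)$ (modulo constants if $\beta=1$), with $\|A\|_{HS}\le Ck^2$. Its eigenvalues satisfy $|\mu_j|\le1/4$ and $\sum|\mu_j|^2\le\|A\|_{HS}^2$.

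Carleman's inequality [DS, XI.6.27] states that
$$\|(1-zA)^{-1}\|\prod_j\big|(1-z\mu_j)e^{z\mu_j}\big|\le\exp\tfrac12\big(1+|z|^2\|A\|_{HS}^2\big).$$
For $|z|=2$, each factor of the product is at least $e^{-4|\mu_j|^2}$. Cauchy's formula then gives $\|A^l\|_{H^1\to H^1}\le2^{-l}e^{Ck^4}$. Since $A$ maps $C(I_0)$ into $H^1(I_0)$ with norm at most $Ck^2$, the first claim follows. Splitting the opinions into mean and deviations gives the second. ∎

**Lemma 2.5.** *Let $\rho=p/q$ and let $J=(\alpha,\omega)$ be a barrier. Then $0<V(J)\le|J|$, with equality on the right if $q=1$, and $V(R(J))=V(J+1)=V(J)$. If $p\ge2$, then $J$ and $J+1$ are not equivalent, so that $V_1=V_2$.*

*Proof.* The choice $u_0=|J|$ gives $V(J)\le|J|$. For an admissible chain, extended by zero slides, set $y_\ell=t_{q\ell}+p\ell$. Then
$$y_{\ell+1}\ge F(y_\ell)-C\sum_{j=q\ell}^{q\ell+q-1}u_j .$$
Fix $y\in J$. For some $\ell$ we have $y_\ell\ge y>y_{\ell+1}$, so $V(J)\ge(F(y)-y)/C>0$. If $q=1$, then $y_{\ell+1}\ge y_\ell-u_\ell$ as long as $y_\ell-u_\ell\ge\alpha$, and so $V(J)=|J|$.

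Translation invariance is clear. Prefixing a zero slide gives
$$V(J)\le V(R(J))\le\dots\le V(R^q(J))=V(J-p)=V(J).$$
Finally, $R^n(\omega)=\omega+1$ forces $p=1$. ∎

Each class has a representative in $I_z$, for any fixed point $z$ of $F$. The heights of the classes are therefore summable, and they can be ordered as in Definition 1.2.

## 3. Proof of Theorem 1.1

We first show that a barrier traps the walk.

**Lemma 3.1.** *Let $J=(\alpha,\omega)$ be a barrier and $0<4\delta<V(J)$. For $\ell\in\mathbb Z$ and $0\le j<q$ set*
$$J_{q\ell+j}:=R^j\big([F^{-1}(\alpha+\delta),\omega]\big)-p\ell\ \subset\ R^{q\ell+j}\big((\alpha,\omega]\big).$$
*For large $k$ and every $n_1$, a walk started at $\omega$ satisfies $[X_n-u_n,X_n]\subset J_n$ for all $n<qn_1$, with probability at least $1-n_1e^{-k\psi_0(V(J)-3\delta)}$.*

*Proof.* Put $Y_\ell=X_{q\ell}+p\ell\le\omega$. By monotonicity of $R$, the inclusions hold if $Y_\ell\ge\alpha+\delta$ for all $\ell\le n_1$.

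Choose $M$ with $F^M(\alpha+\delta)>\omega-\delta$. Then choose $b>0$ such that $qM$ slides of total length at most $b$ carry any $Y_\ell\ge\alpha+\delta$ to $Y_{\ell+M}\ge\omega-\delta$. Let $L=1+M\lceil V(J)/b\rceil$.

Suppose that $\ell_1\le n_1$ is the first index with $Y_{\ell_1}<\alpha+\delta$. Let $\ell_0<\ell_1$ be the last earlier index with $Y_{\ell_0}\ge\omega-\delta$.

*Case I: $\ell_1-\ell_0\le L$.* The slides between these indices add up to at least $V(J)-2\delta$. Indeed, enlarging the first one by $\omega-Y_{\ell_0}$ and appending a slide $\delta$ gives an admissible chain.

*Case II: $\ell_1-\ell_0>L$.* Then $\alpha+\delta\le Y_\ell<\omega-\delta$ for $\ell_0<\ell\le\ell_0+L$. So each of $\lceil V(J)/b\rceil$ consecutive groups of $qM$ slides has sum larger than $b$.

In both cases, the $qL$ slides starting from index $q\ell_0$ add up to at least $V(J)-2\delta$. By (2.1), for each $\ell_0$ this has probability at most $Ck^{qL}e^{-k\psi_0(V(J)-2\delta)}$. We conclude by summing over $\ell_0<n_1$. ∎

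*Proof of Theorem 1.1 (ii).* Let $t=e^{(\psi_0V-\eta)k}$ and $4\psi_0\delta<\eta$.

If $N\ge3$, take inequivalent barriers $J,J'$ of height at least $V$. The closed sets $\bigcup_nJ_n$ and $\bigcup_nJ'_n$ are disjoint and $p$-periodic. Start two walks in $[t,t+2p]$, at points of $\omega+2p\mathbb Z$ and of $\omega'+2p\mathbb Z$. They exit at level $0$ within $Ct$ jumps. By Lemma 3.1 and periodicity, they stay in the respective sets with probability tending to $1$. Lemma 2.2 applies, with a datum that does not depend on the label.

If $N=2$, take one barrier of height $V$. Start both walks at the same point of $\omega+2p\mathbb Z$, with different labels. The intervals $J_n$ are pairwise disjoint and the labels alternate. So Lemma 2.2 applies to $\bigcup_n\{n\}\times J_n$ and $\bigcup_n\{n+1\}\times J_n$, with labels read modulo $2$. ∎

For the matching lower bound on $\Gamma$, let $\psi\equiv1$. The points $X_n-u_n$, taken modulo $1$, form a Markov chain whose transition density is bounded above and below by positive constants. Its stationary density $w$ is positive and $1$-periodic, with
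$$\int_0^1w=1,\qquad w(t)=k\int_{S(t)}^\infty e^{-k(R(s)-t)}w(s)\,ds,\qquad w'=k\,(w-S'\,w\circ S).\tag{3.1}$$
Define a measure $\lambda_t$ on $I_t$ by
$$\int f\,d\lambda_t=\frac1kw(t)f(t)+\int_t^{S(t)}w(s)f(R(s))\,ds .$$
By (3.1), its mass does not depend on $t$. Averaging over a period shows that the mass is $1/k+\int_0^1\tau w\le C$. If $\rho=p/q$, adding the masses at $R(t),\dots,R^q(t)$ gives a constant $\Phi$ such that
$$\sum_{j=1}^qw(R^j(t))=\Phi+k\int_t^{F(t)}w\qquad\text{for all }t.\tag{3.2}$$

**Lemma 3.2.** *We have $\min w\ge e^{-k(V_1+o(1))}$. If $J=(\alpha,\omega)$ is a barrier of height $V_1$ and $0<\delta<|J|$, then*
$$w\le e^{k(V_2+\delta+o(1))}\min w\qquad\text{on }[\alpha,\alpha+\delta]\cup[\omega,S(\alpha)].\tag{3.3}$$

*Proof.* Since $w'\le kw$, we have $w(t-u)\ge e^{-ku}w(t)$ for $u\ge0$. Restricting the integral in (3.1) to $s\le t$ then gives
$$w(R(t)-u)\ge e^{-ku}(1-e^{-cku})\,w(t).$$

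The function $W_k=-k^{-1}\log w$ is periodic and vanishes somewhere, and $W_k(t)+t$ is nondecreasing. By Helly's theorem, it suffices to argue along sequences for which $W_k\to W$ pointwise. Monotonicity and a finite grid show that, on each compact interval,
$$\inf W\le\liminf_k\min W_k,\qquad\limsup_k\max W_k\le\sup W .$$
In particular $\inf W\le0$. The two inequalities for $w$ give, for $n=0,1$,
$$W(R^n(t)-u)\le W(t)+u,\qquad u>0.\tag{3.4}$$
Iterating with arbitrarily small intermediate slides extends (3.4) to all $n\ge0$.

If $\rho$ is irrational, every forward orbit is dense modulo $1$ by Denjoy's theorem. Then (3.4) forces $W$ to be constant, so $W\le0$, as required.

Let $\rho=p/q$. By (3.2), $-k^{-1}\log\Phi$ tends to a number $\varphi$, and $\varphi=\min_{1\le j\le q}W(R^j(z))$ for every fixed point $z$ of $F$. In particular $W(z)\ge\varphi$.

We claim that $W(t-u)\le\varphi+u$ for all $t$ and all $u>0$. If $F(t)\ge t$, apply (3.2) at $t'=F^{-1}(t)$. It gives $W(R^j(t'))\le\varphi$ for some $j\le q$, and (3.4) proves the claim. If $F(t)<t$, then $F^{-n}(t)$ increases to a fixed point $z$. By (3.4) and the previous case,
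$$W(t-u)\le W(F^{-n}(t))+u\le\varphi+(z-F^{-n}(t))+u .$$
Letting $n\to\infty$ proves the claim. Hence $W\le\varphi$ everywhere.

Next we bound $W$ from below. If $F(t)<t$, then $F^n(t)$ decreases to a fixed point $z$, and (3.4) gives $\varphi\le W(z)\le W(t)$.

If $t$ lies in a barrier $J'=(\alpha',\omega')$, take an admissible chain with positive slides and sum less than $V(J')+\eta$. Start it from $t$ instead of $\omega'$. By monotonicity there is a first $j$ with $t_j-u_j\le R^j(\alpha')$, and we shorten $u_j$ to obtain equality. Repeated use of (3.4) gives $\varphi\le W(R^j(\alpha'))\le W(t)+V(J')+\eta$. Thus $W\ge\varphi-V(J')$ on $J'$.

It follows that $\varphi-V_1\le\inf W\le0$. So $W\le V_1$, which is the first assertion. The interval $[\omega,S(\alpha)]$ meets no barrier equivalent to $J$, so $W\ge\varphi-V_2$ there. On $[\alpha,\alpha+\delta]$ we have $W\ge W(\alpha)-\delta\ge\varphi-\delta$. Together with $W\le\varphi$, this proves (3.3). ∎

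**Lemma 3.3.** *We have $\gamma_{\pm1}\ge e^{-k(V_1+o(1))}$ and $\gamma_1\ge e^{-k(V_2+o(1))}$.*

*Proof.* Let $\beta=\pm1$. We may assume $\gamma:=\gamma_\beta\le1$. There is a nonzero solution of (2.2) on $\mathbb R$ with $m(t+1)=\mu m(t)$ and $|\mu|=e^{-\gamma}<1$. (For $\beta=1$, add a suitable constant to a representative of the eigenvector.) Put $\mathcal E(t)=\int|m|^2d\lambda_t>0$. By (3.1) and (2.2),
$$\mathcal E'=-w\,|\beta\, m\circ R-m|^2=-k^{-2}w\,|\dot m|^2 .$$
Therefore, for each integer $L\ge1$,
$$k^{-2}\min w\int_{t-L}^t|\dot m|^2\le\mathcal E(t-L)-\mathcal E(t)=(e^{2L\gamma}-1)\mathcal E(t)\le C_L\gamma\,\mathcal E(t).\tag{3.5}$$

For $\beta=1$, the same computation shows that $\int v\,d\lambda_t$ is constant along any solution $v$. Hence $\int m\,d\lambda_t=0$, and
$$\mathcal E(t)\le\int|m-m(t_*)|^2d\lambda_t\qquad\text{for every }t_*.\tag{3.6}$$
For $\beta=-1$ we have $2m=(m-m\circ R)-\dot m/k$. In both cases it follows that $\mathcal E(t)\le C\int_{t-2\bar\tau}^t|\dot m|^2$. Now (3.5) gives $\gamma\ge ck^{-2}\min w$, and Lemma 3.2 proves the first assertion.

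Let $\beta=1$ and $V_1>V_2$. Take $J$ and $\delta$ as in (3.3), and set $G=R([\alpha+\delta,\omega])\subset I_\alpha$. Choose $M$ so large that
$$F^M(\alpha+\delta)>\omega-\delta,\qquad t_*:=\omega-\delta-pM<R(\alpha).$$
A walk started at $s\in G$ has $X_{qM-1}\in(t_*,t_*+\delta]$ with probability tending to $1$, uniformly in $s$. So, for large $k$, its exit position at level $t_*$ equals $t_*$ with probability at least $\frac12e^{-k\delta}$.

Let $v(s)=\mathbb E_s|m(X_*)|^2$. This is the solution of (2.2) with datum $|m|^2$ on $I_{t_*}$. Then $v(s)-|m(s)|^2=\mathbb E_s|m(X_*)-m(s)|^2$ and $\int v\,d\lambda_\alpha=\mathcal E(t_*)$. Hence
$$\int_G|m-m(t_*)|^2d\lambda_\alpha\le2e^{k\delta}\big(\mathcal E(t_*)-\mathcal E(\alpha)\big)\le C_\delta\, e^{k\delta}\gamma\,\mathcal E(\alpha).$$
On the complement of $G$, (3.3) and (3.5) give
$$\int_{I_\alpha\setminus G}|m-m(t_*)|^2d\lambda_\alpha\le C_\delta\, e^{k(V_2+\delta+o(1))}\min w\int_{t_*}^\alpha|\dot m|^2\le e^{k(V_2+\delta+o(1))}\gamma\,\mathcal E(\alpha).$$
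Insert both bounds in (3.6) with $t=\alpha$. Since $\delta$ is arbitrarily small, the second assertion follows. ∎

*Proof of Theorem 1.1 (i).* Let $\psi\equiv1$. If $V>0$, part (ii) gives $T(k)\ge e^{k(V-o(1))}$. This also holds if $V=0$, because data attaining their diameter on $[-\tau_-/2,0]$ show that $T(k)\ge\tau_-/2$. By Lemma 2.4, Lemma 3.3 and (2.3),
$$e^{k(V-o(1))}\le T(k)\le Ck^4\big(1+1/\Gamma(k)\big)\le e^{k(V+o(1))}.\qquad∎$$

## 4. Proof of Theorem 1.2

Let $\psi\equiv1$ and $\sigma^2=\int_0^1h'(t)^3dt$.

**Lemma 4.1.** *There are numbers $\rho_k=\rho+O(1/k)$ with the following property. Put $M_n=h(X_n)-h(X_0)+n\rho_k$. For any starting points $X_0=X_0(k)$, the process $s\mapsto M_{\lfloor sk^2\rfloor}$ converges in law to a Brownian motion of variance $\sigma^2s$.*

*Proof.* For constant $\tau$ this is Donsker's theorem. Let $\rho$ be Diophantine, $\varepsilon=1/k$ and $u_n=\varepsilon\xi_n$. By (1.3) and Fourier series, every smooth periodic function has the form $f\circ R-f$ plus a constant, with $f$ smooth and periodic. So we can solve
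$$h_1\circ R-h_1=h'-\rho_1,\qquad h_2\circ R-h_2=(h_1\circ R)'-h''-\rho_2 .$$
Set $H=h+\varepsilon h_1+\varepsilon^2h_2$ and $\rho_k=\rho+\varepsilon\rho_1+\varepsilon^2\rho_2$. Since $\mathbb E\xi_n=1$ and $\mathbb E\xi_n^2=2$, Taylor's formula gives
$$\mathbb E[H(X_{n+1})\mid X_n]=H(X_n)-\rho_k+O(\varepsilon^3).$$
Thus $M_n$ differs by $O(\varepsilon+n\varepsilon^3)$ from a martingale with increments
$$-\varepsilon h'(X_n)(\xi_n-1)+O(\varepsilon^2(1+\xi_n^2)).$$

By unique ergodicity, the averages of $h'^2$ over $\ell$ iterates of $R$ tend uniformly to $\int_0^1h'^2\,dh=\sigma^2$. Also $\mathbb E|X_{n+j}-R^j(X_n)|\le C_\ell\,\varepsilon$ for $j\le\ell$. Cutting into blocks of length $\ell$, we find that the conditional variances, summed over $n<sk^2$, tend to $\sigma^2s$ in $L^1$. The third absolute moments add up to $O(\varepsilon)$, which gives the Lindeberg condition. These are the hypotheses of the martingale invariance principle [DR]. ∎

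We use the following result [An, Ch. 4]. Suppose that bounded operators $A_l$ on a complex Banach space converge strongly to $A$, and that $\{A_lf:\|f\|\le1,\ l\ge1\}$ is relatively compact. Then the spectrum of $A_l$ eventually lies in any given neighbourhood of that of $A$, and every nonzero eigenvalue of $A$ is a limit of eigenvalues of $A_l$. In particular, the spectral radii converge.

*Proof of Theorem 1.2.* Fix $\beta=\pm1$ and put $n=\lfloor k^2\rfloor$. Let $A_k$ be the time-$n$ map of (2.2) on $C(I_0;\mathbb C)$. Choose an even integer $L=L(k)$ with $|n-L\rho_k|\le\rho_k$. It suffices to consider sequences $k\to\infty$ along which $n-L\rho_k$ has a limit $\theta_0$.

*Strong convergence.* For $f\in C(I_0)$ define
$$\tilde f(h(x)+j\rho)=\beta^jf(x),\qquad x\in(R(0),0],\ j\in\mathbb Z .$$
Let $s_k\to s$ in $I_0$. Start the walk at $s_k+n$ and consider its exit at level $0$. By Lemma 4.1, $h(X_L)$ converges in law to $h(s)+\theta_0+Z$, where $Z$ is a centred Gaussian of variance $\sigma^2/\rho$.

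In particular $X_L$ is tight. Since jumps have length at least $\tau_-$, so is $\nu-L$. The slides with index at bounded distance from $L$ tend to zero in probability. Hence $h(X_*)+(\nu-L)\rho-h(X_L)\to0$ in probability. Since $\tilde f$ is bounded and continuous off $\rho\mathbb Z$,
$$A_kf(s_k)=\mathbb E\,\tilde f\big(h(X_*)+(\nu-L)\rho\big)\ \longrightarrow\ \mathbb E\,\tilde f\big(h(s)+\theta_0+Z\big)=:Af(s).$$
Thus $A_kf\to Af$ uniformly.

*Compactness.* Let $s_k<s_k'$ with $s'_k-s_k\to0$. Run independent walks $X,X'$ from $s_k+n$ and $s_k'+n$. By Lemma 4.1, $h(X'_j)-h(X_j)$ rescales to a Brownian motion started at $0$. So, with probability tending to $1$, their order is reversed before step $k^2/(2\rho)$, while both positions are still positive.

A reversal at step $j$ requires $u'_j\ge X'_j-X_j$. At the first step where this inequality holds, replace $u_j$ by $u'_j-(X_j'-X_j)$, which is again exponential, and let the walks move together afterwards. In this coupling they have the same $X_*$ and $\nu$ with probability tending to $1$. Hence
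$$\sup_{\|f\|\le1}|A_kf(s_k)-A_kf(s'_k)|\to0 .$$
Each $A_k$ with $n\ge\bar\tau$ is compact, so the Arzelà–Ascoli theorem gives the required relative compactness.

*Conclusion.* By Fourier series, the nonzero eigenvalues of $A$ are $\exp(i\xi\theta_0-\xi^2\sigma^2/(2\rho))$, with $\xi$ real and $e^{i\xi\rho}=\beta$. For $\beta=1$ we pass to the quotient by constants, which removes $\xi=0$. The spectral radii $e^{-n\gamma_\beta}$ converge to that of $A$. Therefore
$$k^2\gamma_1\to\frac{2\pi^2\sigma^2}{\rho^3},\qquad k^2\gamma_{-1}\to\frac{\pi^2\sigma^2}{2\rho^3},$$
and (2.3) concludes the proof. ∎

**Remark 4.2.** For $\psi\equiv1$, the equal-time diameter $d(t)=\max_{i,j}|x_i(t)-x_j(t)|$ has optimal rate $\gamma_{-1/(N-1)}$. For $N\ge3$ this stays bounded below: the agents agree quickly, while their common opinion may keep oscillating. For $N=2$, the rate of $d$ itself obeys the asymptotics of Theorems 1.1 (i) and 1.2. For the former, note that the two walks in the proof of Theorem 1.1 (ii) start at the same position, and apply Lemmas 2.4 and 3.3 with $\beta=-1$.

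## 5. Proof of Theorem 1.3

We return to a general $\psi$.

*Proof of (1.4).* Let $d_a$ and $d_r$ be the distances to the sets of attracting and of repelling fixed points of $F$. Each set is one $R$-orbit and is $1$-periodic, and the two sets alternate. Put $\chi=d_a/d_r\in[0,\infty]$. Then $d_a,d_r\le1$ and $1/d_r\le C(1+\chi)$.

The ratio $\chi\circ R/\chi$ is bounded. The ratio $\chi\circ F/\chi$ extends continuously to the fixed points, with value $F'<1$ at attracting ones and $1/F'<1$ at repelling ones. Every $F$-orbit spends a uniformly bounded number of steps outside a given neighbourhood of the fixed points. Hence there is $n_0$ such that
$$\chi\circ R^n\le\chi/8\qquad\text{for all }n\ge n_0 .$$

Fix a repelling point $r\in[\bar\tau,\bar\tau+1)$ and an integer $L>(n_0+1)\bar\tau+1$, and put $t_n=r+nL$. Start a walk at $s\in I_{t_{n+1}}$ and let it exit at level $t_n$. Write $X_*=R^\nu(s-\zeta)$.

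The number $\nu$ is bounded, so $\min\{u_0,1\}\le\zeta\le C(u_0+\dots+u_\nu)$. By (2.1), $\mathbb E\zeta^2\le C/k^2$. If $\zeta\le1$, the choice of $L$ gives $\nu\ge n_0$, and therefore $\chi(X_*)\le\chi(s-\zeta)/8$.

Let $\mathcal L=\min\{k\chi,k^2/M\}$, with $M$ a large constant. We claim that, for large $k$,
$$\mathbb E\,\mathcal L(X_*)\le\theta\,\mathcal L(s)+C_0,\tag{5.1}$$
where $\theta<1$ and $C_0$ depend only on $\tau,\psi_0,K$.

*Case I: $\chi(s)\le k/M$.* On the event $\{\zeta\le d_r(s)/2\}$ we have $\chi(X_*)\le\chi(s)/4+\zeta/(4d_r(s))$. The complementary event has probability at most $C/(kd_r(s))^2$. Thus
$$\mathbb E\,\mathcal L(X_*)\le\frac{k\chi(s)}4+C(1+\chi(s))+\frac CM(1+\chi(s)^2)\le\Big(\frac14+\frac Ck+\frac C{M^2}\Big)\mathcal L(s)+C .$$
This gives (5.1) for large $M$ and $k$.

*Case II: $\chi(s)>k/M$.* Now $\mathcal L(s)=\max\mathcal L$ and $d_r(s)<M/k$. The event $\{2M/k\le\zeta\le\frac12\min(1,\tau_-)\}$ has probability at least $e^{-2KM}-C/k^2$. On this event $d_r(s-\zeta)\ge M/k$, so $\mathcal L(X_*)\le\mathcal L(s)/8$. This proves (5.1).

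Consider two states $(i,s)$ and $(i',s')$ with $s,s'\in I_{t_{n+1}}$. Put $\Lambda=\mathcal L(s)+\mathcal L(s')$ and $C_1=4C_0/(1-\theta)$.

If $\Lambda\le C_1$ and $k$ is large, both positions are within $C_1/k$ of the only attracting point in $I_{t_{n+1}}$. For each label $j\notin\{i,i'\}$, both walks make their first jump to $j$ from the interval $[\min(s,s')-1/k,\min(s,s')]$ with density at least $\frac{k\psi_0}{N-1}e^{-K(2C_1+1)}$. Since $N\ge3$, the walks can be coupled to have the same exit with probability at least $\kappa:=\frac12\psi_0e^{-K(2C_1+1)}$.

Let $b=\kappa/(4C_0)$ and
$$[x]_n:=\max_{i,i'}\max_{s,s'\in I_{t_n}}\frac{|x_i(s)-x_{i'}(s')|}{1+b(\mathcal L(s)+\mathcal L(s'))}.$$
By Lemma 2.1 and (5.1),
$$|x_i(s)-x_{i'}(s')|\le[x]_n\big(\mathbb P(\text{the exits differ})+b\theta\Lambda+2bC_0\big).$$
The last factor is at most $1-\kappa/2+b\theta\Lambda$ if $\Lambda\le C_1$, and at most $1+\frac{1+\theta}2b\Lambda$ if $\Lambda>C_1$. In both cases it is at most $\theta'(1+b\Lambda)$ for a constant $\theta'<1$. Hence $[x]_{n+1}\le\theta'[x]_n$. Since $[x]_0\le D(0)$ and $D(t_n)\le Ck^2[x]_n$, estimate (1.4) follows. ∎

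Estimate (1.4) gives $\liminf\Gamma(k)>0$ and $T(k)\le C\log k$. The lower bounds on $T$ come from the next lemma.

**Lemma 5.1.** *Let $0<3\delta<\tau_-$, and suppose that $(R^j)'\ge\lambda>0$ on $[z-3\delta,z]$ for $0\le j\le n$. If $4(n+1)<k\psi_0\lambda\delta$, then $T(k)\ge n\tau_--1$.*

*Proof.* We may assume $n\tau_->1$ and, after an integer translation, $n\tau_--1<z\le n\tau_-$. The walks from $z$ and from $z-2\delta$ exit at level $0$ within $n$ jumps. By Markov's inequality, each satisfies $u_0+\dots+u_n<\lambda\delta$ with probability larger than $3/4$.

On this event, by induction, $S^j(X_j)$ decreases by at most $u_j/\lambda$ at step $j$. So the walks exit in $\bigcup_jR^j([z-\delta,z])$ and in $\bigcup_jR^j([z-3\delta,z-2\delta])$ respectively. These sets are disjoint, because both intervals lie in $(R(z),z]$. Lemma 2.2 gives $D(z)>D(0)/2$. ∎

*End of the proof of Theorem 1.3.* Taking $\delta$ fixed and $\lambda=(\min R')^n$ gives $T(k)\ge c\log k$ for every delay and large $k$. This completes (i).

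If $\rho$ is irrational, unique ergodicity shows that $n^{-1}\log(R^n)'$ converges uniformly to a constant. The constant is $0$, since $\int_0^1(R^n)'=1$. So we may take $\lambda=e^{-o(n)}$ and $n=\lfloor A\log k\rfloor$ with $A$ arbitrarily large.

Suppose that $\rho$ is rational and $F'(z)=1$ at a fixed point $z$. Take $\delta=c/n$ with $c$ small. By induction on $j\le n$, we have $|F^j-z|\le6\delta$ and $|\log(F^j)'|\le C\delta j\le\log2$ on $[z-3\delta,z]$. So $\lambda$ can be taken constant, and $n=\lfloor k^{1/3}\rfloor$ is allowed.

Finally, suppose that $F'\ne1$ at all fixed points. Then attracting and repelling points alternate, and each attracting point is the right end of a barrier. If $V>0$, Theorem 1.1 (ii) applies. If $V=0$, then $N\ge3$ and there is only one class of barriers. By Lemma 2.5, $\tau$ is simply locked, which is case (i). ∎

## 6. The continuum HK-model

The mean-field equation associated with (1.1) is
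$$\partial_t\mu_t+\operatorname{div}\big(\mathcal F[\mu_{t-\tau(t)}]\,\mu_t\big)=0,\qquad\mathcal F[\mu](x)=k\int\psi(x,y)(y-x)\,d\mu(y).\tag{6.1}$$
The initial datum is a weakly continuous family $(\mu_s)_{s\in I_0}$ of probability measures supported in $B$. Here $D(t)$ denotes the diameter of $\bigcup_{s\in I_t}\operatorname{supp}\mu_s$.

**Theorem 6.1.** *Assume (1.2), and let $\psi$ also be Lipschitz. If $\tau$ is simply locked, every solution of (6.1) satisfies (1.4). If $V_2>0$, the conclusion of Theorem 1.1 (ii) holds for (6.1) with $V=V_2$.*

*Proof.* By the method of steps, $\mu_t$ is the image of $\mu_0$ under the flow $y\mapsto x_y(t)$ of the velocity field. This field points into the closed convex hull of the initial supports, so $D(t)\le D(0)$. For $t\ge\bar\tau$,
$$\dot x_y(t)=k\int\psi\big(x_y(t),x_{y'}(R(t))\big)\big(x_{y'}(R(t))-x_y(t)\big)\,d\mu_0(y').$$
This is (1.1) with labels in $\operatorname{supp}\mu_0$. The jump rates lie between $k\psi_0\,\mu_0(dy')$ and $kK\mu_0(dy')$. So (2.1), Lemma 2.1 and the coupling of Section 5 remain valid, and they give (1.4).

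For the second claim, take the datum of Theorem 1.1 (ii) with $N=3$. It does not depend on the label, so by uniqueness all agents share one trajectory $x(t)$. Then $\mu_t=\delta_{x(t)}$ solves (6.1). ∎

## 7. Families of time delays

**Corollary 7.1.** *Let $\vartheta$ be smooth and $1$-periodic, with $\vartheta'<1$. For almost every $a>-\min\vartheta$, the delay $\tau=a+\vartheta$ falls into exactly one of the following cases:*

1. *$V>0$, and $\Gamma(k)=e^{-Vk+o(k)}$;*
2. *$\rho$ is Diophantine, and $k^2\Gamma(k)$ has a positive finite limit;*
3. *$N\ge3$, $\tau$ is simply locked, and $\liminf\Gamma(k)>0$.*

*Proof.* Tsujii [T] proved that, for a $C^3$ circle diffeomorphism $f$ and almost every $a$, the rotation number of $f+a$ is rational or of Roth type. Numbers of Roth type are Diophantine.

For each $p/q$ we have $\partial_aF<0$. So the equation $F(t)=t$ defines a smooth function $a(t)$, and $a'(t)=0$ exactly when $F'(t)=1$. By Sard's theorem, for almost every $a$ with rational $\rho$ we have $F'\ne1$ at all fixed points. The last paragraph of Section 5 then gives case 1 or case 3. ∎

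**Example 7.2.** Let $\tau=a+b\sin2\pi t$, with $0<2\pi b<1$ and $a>b$. If $|a-1|<b$, the delay is simply locked. If $|a-p|<b$ for an integer $p\ge2$, Lemma 2.5 gives
$$\Gamma(k)=\exp\Big(-\frac k\pi\arccos\frac{a-p}b+o(k)\Big).$$

For this family $\rho$ is continuous and nondecreasing in $a$. Each rational value is taken on a nondegenerate interval, and each irrational value at a single point [MS, Ch. I]. Since $\partial_aF<0$, there is a barrier at every point of such an interval except the right endpoint. For $a>1+b$ we have $\rho>1$, so $p\geq2$.

Thus the rate is exponentially small on an open dense subset of $(1+b,\infty)$. On the other hand, the parameters with irrational $\rho$ have positive measure [He1]. So the rate is of order $k^{-2}$ on a set of positive measure.

**Remark 7.3.** In Theorem 1.2, "Diophantine" cannot be replaced by "irrational", and the bound $\Gamma\ge e^{-o(k)}$ for $V=0$ cannot be improved in general.

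Fix any positive function $\epsilon(k)\to0$. In Example 7.2, let $\mathcal C$ be the closure in $(1+b,\infty)$ of the parameters with irrational $\rho$. The left endpoints of the rational intervals are dense in $\mathcal C$, and they have $V>0$. For fixed $k$, the number $e^{-\Gamma(k)}$ is continuous in $a$, by the result of [An] quoted in Section 4, applied on a common history interval. Hence the sets
$$\{a\in\mathcal C:\ \Gamma(k)<e^{-k\epsilon(k)}\text{ for some }k>n\},\qquad n\in\mathbb N,$$
are open and dense in $\mathcal C$. The set $\mathcal C$ has no isolated points, and only countably many of its points have rational $\rho$. By Baire's theorem, some delay with irrational $\rho$ satisfies $\Gamma(k)<e^{-k\epsilon(k)}$ for arbitrarily large $k$.
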